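# A Two-Thirds Law for Regularized Policy Gradients with Misspecified Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the choice of parameterization and regularizer can achieve for policy gradient when the logits are linear in features that approximate the action values up to an error $\zeta$. In two-action contextual bandits, take any smooth, symmetric pair of an increasing parameterization and a convex regularizer, even one tuned to $\zeta$. We show that the objective can have a basin that no continuous ascent leaves and in which every policy is $\Omega(\zeta^{2/3})$-suboptimal. Least squares on the same features loses only $O(\zeta)$. The exponent $2/3$ is sharp: it is attained by the log-barrier coupled with its own $f$-softargmax. For this pair, stochastic policy gradient reaches accuracy $\widetilde O(\zeta^{2/3})$ in discounted MDPs under a standard coverage condition. The guarantee holds for the last iterate, uses polynomially many samples, and needs no assumption on the Fisher matrix. Finally, we prove that coupling is necessary: a steep regularizer whose basins all contain $\epsilon$-optimal policies on exactly realizable problems must be coupled with the parameterization up to $O(\sqrt\epsilon)$.

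## 1 Introduction

A regularized policy gradient method involves two design choices: a map from logits to probabilities, and a penalty on the policy. Labbi et al. (2026) propose to derive both from one divergence generator $f$, and call this a *coupled* parameterization. In tabular problems they obtain polynomial sample complexity for Tsallis generators, against an exponential bound for softmax with entropy.

The tabular theory does not single out coupling. Softmax with a log-barrier is not coupled, and it also converges in polynomial time (Agarwal et al., 2021). Moreover, the main reason to prefer plain gradients to mirror descent is that they apply directly to parameterized logits, a case that Labbi et al. leave open. There, states compete for shared parameters, and the model is rarely exact. This leads to the question: *with features that are accurate up to $\zeta$, how good can regularized policy gradient be, and which parameterizations and regularizers achieve it?*

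We show that the answer is $\zeta^{2/3}$. The exponent has a short explanation. At a stationary point, coupled logits are a weighted least-squares fit of the action values. The weight of a state is the sensitivity of its policy to its logits. An $\epsilon$-accurate policy must switch actions when the value gap moves by $\epsilon$, so near-ties get weight $1/\epsilon$. It must also be $\epsilon$-close to deterministic when the gap is of order one, so clear decisions get weight $\epsilon$. Errors of size $\zeta$ on near-ties can therefore outweigh gross errors on a fraction $\zeta^2/\epsilon^2$ of the states. Balancing this fraction with $\epsilon$ gives $\epsilon=\zeta^{2/3}$. The main work is to show that no other design avoids this conflict.

We make three contributions, summarized in Table 1.

- **An optimal pair.** With the coupled log-barrier, every stationary point in a contextual bandit is $O(\zeta^{2/3})$-optimal (Theorem 4.2). In MDPs, the last iterate of stochastic policy gradient attains this accuracy up to a logarithm (Theorem 5.1). This generator is unbounded, so it lies outside the class of Labbi et al.
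- **Coupling is necessary.** Pairs with a steep regularizer that are far from coupled have bad basins even when $\zeta=0$ (Theorem 6.3). This includes softmax with a log-barrier.
- **A lower bound for all pairs.** No pair improves on $\zeta^{2/3}$ (Theorem 6.5). For coupled pairs, gradient flow suffers this loss from the uniform policy (Proposition 6.6).

| Parameterization and regularizer | Worst-case suboptimality, best temperature |
|---|---|
| Tsallis indices $\alpha\ne\alpha'$ (e.g. softmax, log-barrier) | $\Theta(1)$, already at $\zeta=0$ |
| Any bounded regularizer, no projection | $\Theta(1)$ for every $\zeta>0$ |
| Softmax and entropy, with projection | $\Omega(1/\log(1/\zeta))$ |
| Coupled Tsallis, $0<\alpha<1$, with projection | $\Theta(\zeta^{2(1-\alpha)/(3-2\alpha)})$ |
| **Coupled log-barrier** | $\Theta(\zeta^{2/3})$ |
| **Any pair** | $\Omega(\zeta^{2/3})$ |

Table 1: Suboptimality of the worst basin in two-action contextual bandits (Section 6).

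## 2 Related Work

**Parameterizations and regularizers.** Tabular softmax policy gradient converges globally (Agarwal et al., 2021; Mei et al., 2020), but can need exponential time (Li et al., 2023). The $f$-softargmax comes from Blondel et al. (2020) and Roulet et al. (2025). The coupled objective, its gradient formula and the estimator that we use are due to Labbi et al. (2026).

**Policy gradient with function approximation.** General guarantees assume a non-degenerate Fisher matrix and a small transfer error of the on-policy fit (Liu et al., 2020; Yuan et al., 2022), or approximate closure of the policy class under improvement (Bhandari & Russo, 2024). These conditions involve the policy class, whereas $\zeta$ depends only on the features and the environment. Chen et al. (2026) prove linear convergence of the softmax–entropy flow under exact realizability, with initialization-dependent constants. Like them, we test the gradient against the direction from the parameter to the weights of the Q-function. Mei et al. (2023) show that approximation error does not characterize the convergence of unregularized softmax in bandits. Under state aggregation, policy gradient loses an amount linear in the error and is more robust than approximate policy iteration (Russo, 2023). Our lower bound shows that this linear dependence fails for general features.

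**Regression under misspecification.** Regression-based methods pay an error linear in $\zeta$, with a factor that depends on the dimension or the number of actions (Du et al., 2020; Lattimore et al., 2020; Foster & Rakhlin, 2020). The log-barrier softargmax is inverse-gap weighting (Abe & Long, 1999; Foster et al., 2020). Lemma 4.1 is a relative of the inequality behind the algorithm of Foster & Rakhlin. That inequality weights errors by $\pi(a)$, while policy gradient imposes the weights $\pi(a)^2$.

**Matching losses.** In supervised learning, a loss that does not match its link can create local minima (Auer et al., 1995; see also Reid & Williamson, 2010). A few well-placed noisy examples defeat every convex potential (Long & Servedio, 2010). Section 6 is in a similar spirit, although our objective is non-concave even when the pair is coupled.

## 3 Background

**Markov decision process.** We consider a finite MDP with $A$ actions, kernel $\mathsf P$, rewards $\mathsf r\in[-1,1]$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. The case $\gamma=0$ is a contextual bandit. We write $v_\star$ for the optimal value from $\rho$, and $d_\star$ for the normalized discounted state visitation of a deterministic optimal policy. We set $C=\max_s d_\star(s)/\rho(s)$, which equals $1$ in bandits.

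**Generators.** For $\alpha\in[0,1]$, define $f_\alpha$ by $f_\alpha''(u)=u^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Then $f_1$ generates the KL divergence, and $f_0(u)=u-1-\log u$ is the log-barrier. With a uniform reference policy,

$$\mathrm D^f(\nu)=\frac1A\sum_a f(A\nu(a)),\qquad \mathrm{softargmax}^f(x)=\arg\max_\nu\{\langle\nu,x\rangle-\mathrm D^f(\nu)\}.$$

Let $\pi=\mathrm{softargmax}^{f_\alpha}(x)$ and $u_a=A\pi(a)$. The optimality condition says that $x_a-f_\alpha'(u_a)$ does not depend on $a$. Differentiating it gives the Jacobian of $x\mapsto\pi$:

$$M_x=\mathrm{diag}(\omega)-\frac{\omega\omega^\top}{\sum_a\omega_a},\qquad \omega_a=\frac{u_a^{2-\alpha}}A .$$

We write $\|z\|_x^2=z^\top M_xz=\min_c\sum_a\omega_a(z_a-c)^2$ and $\mathrm{osc}(z)=\max_a z_a-\min_a z_a$.

**Linear logits.** Given features $\phi(s,a)\in\mathbb R^d$, let $x_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$ and $\pi_\theta(\cdot|s)=\mathrm{softargmax}^f(x_\theta(s,\cdot))$. Let $v_\theta$ be the unregularized value of $\pi_\theta$ from $\rho$, let $d_\theta$ be its state visitation, and let $D_\theta(s)=\mathrm D^f(\pi_\theta(\cdot|s))$. For a temperature $\lambda>0$, set

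$$v^f_\theta(s)=\mathbb E_s\Big[\sum_{h\ge0}\gamma^h\big(\mathsf r(S_h,A_h)-\lambda D_\theta(S_h)\big)\Big],\qquad q_\theta=\mathsf r+\gamma\mathsf Pv_\theta^f,\qquad J(\theta)=v^f_\theta(\rho).$$

Note that $J(\theta)\le v_\theta$. Differentiating the Bellman equation and using the optimality condition gives, as in Labbi et al. (2026),

$$\nabla J(\theta)=\frac1{1-\gamma}\,\mathbb E_{s\sim d_\theta}\Big[\Phi_s^\top M_{x_\theta(s,\cdot)}\big(q_\theta(s,\cdot)-\lambda x_\theta(s,\cdot)\big)\Big],\tag{1}$$

where $\Phi_s$ has rows $\phi(s,a)^\top$. The error of a weight vector $w$ is measured by

$$\zeta_\theta(w)^2=\mathbb E_{s\sim d_\theta}\max_a\big(q_\theta(s,a)-\langle w,\phi(s,a)\rangle\big)^2 .$$

## 4 Regularized Value Function with Misspecified Features

By (1), the gradient controls the residual $q_\theta-\lambda x_\theta$ only in the seminorm $\|\cdot\|_x$, which degenerates for large logits. Our first lemma bounds the loss at one state in terms of this seminorm.

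**Lemma 4.1.** *Let $\alpha\in[0,1)$, $x,q\in\mathbb R^A$ and $\pi=\mathrm{softargmax}^{f_\alpha}(x)$. Then*

$$\max_aq_a-\langle\pi,q\rangle\le\frac{2\lambda}{1-\alpha}+A\,\mathrm{osc}(q)\,\big(1+\mathrm{osc}(x)\big)^{\frac\alpha{1-\alpha}}\,\frac{\|q-\lambda x\|_x^2}{\lambda^2}.$$

At $\alpha=0$, the factor involving the size of the logits disappears. This gives a guarantee with no condition on the features or on $\theta$.

**Theorem 4.2.** *Let $\gamma=0$ and $f=f_0$. If $\nabla J(\theta)=0$ and $\zeta_\theta(w)\le\zeta$ for some $w$, then*

$$v_\star-v_\theta\le2\lambda+2A^2\zeta^2/\lambda^2 .$$

*For $\lambda=(A\zeta)^{2/3}$, the right-hand side equals $4(A\zeta)^{2/3}$.*

***Remark* 4.3** (Neural networks). A stationary point of a network with a linear output layer is stationary for that layer. Theorem 4.2 therefore applies to it, with $\zeta$ the error of the best linear fit of the rewards on the learned last-layer features.

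In MDPs we obtain a gradient domination inequality.

**Theorem 4.4.** *Let $f=f_0$ and $\|\phi(s,a)\|\le1$. Suppose that $\log(1+2\|\theta\|)\le\Gamma\le1/\lambda$. Then, for every $w$,*

$$v_\star-J(\theta)\le\frac{\lambda(2+\Gamma)}{1-\gamma}+\frac{3A^2C\,\zeta_\theta(w)^2}{(1-\gamma)^3\lambda^2}+K\,\Big\langle\nabla J(\theta),\frac w\lambda-\theta\Big\rangle,\qquad K:=\frac{6AC}{(1-\gamma)^2\lambda}.$$

These results are proved in Appendix A.

## 5 Convergence Analysis

**The algorithm.** We take $f=f_0$ and $\theta_0=0$, and iterate

$$\theta_{t+1}=\Pi_\Theta(\theta_t+\eta\,\mathrm g_t),\qquad\Theta=\{\theta:\|\theta\|\le W/\lambda\},\tag{2}$$

where $\Pi_\Theta$ is the Euclidean projection and $W$ is defined below. The estimator $\mathrm g_t$ is the average, over $B$ independent trajectories of length $H$ drawn from $\pi_{\theta_t}$, of

$$\sum_{h<H}\gamma^h\Big[\big(\mathsf r(S_h,A_h)-\lambda D_{\theta_t}(S_h)\big)\sum_{k\le h}\nabla\log\pi_{\theta_t}(A_k|S_k)-\lambda\nabla D_{\theta_t}(S_h)\Big].\tag{3}$$

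**Assumption L$(\zeta,W)$.** *We have $\|\phi(s,a)\|\le1$ and $W\ge1$. For every $v$ with $\|v\|_\infty\le2/(1-\gamma)$, there is $w$ with $\|w\|\le W$ and $\|\mathsf r+\gamma\mathsf Pv-\langle w,\phi\rangle\|_\infty\le\zeta$.*

Approximately linear MDPs (Jin et al., 2020) satisfy this assumption. We use it only for $v=v^f_\theta$ with $\theta\in\Theta$.

**Theorem 5.1.** *Assume L$(\zeta,W)$ and $C<\infty$. Let $\Gamma=\log(1+2W/\lambda)$, and suppose that $\lambda\le1$ and $\lambda\Gamma\le1$. Fix $\epsilon\in(0,1]$ and $\eta=(1-\gamma)^3/(160A^2)$. If*

$$\frac{36A^2}{(1-\gamma)^4}\Big(\frac1B+(H+1)^2\gamma^{2H}\Big)\le\Big(\frac{\epsilon\lambda}{8KW}\Big)^2\quad\text{and}\quad T\ge\frac{12K^2W^2}{\epsilon\eta\lambda^2}\log\frac6{(1-\gamma)\epsilon},$$

*then*

$$v_\star-\mathbb E[v_{\theta_T}]\le\mathcal E+\epsilon,\qquad\mathcal E:=\frac{\lambda(2+\Gamma)}{1-\gamma}+\frac{3A^2C\zeta^2}{(1-\gamma)^3\lambda^2}.$$

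The proof is in Appendix B. Balancing the two terms of $\mathcal E$ gives the following.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1 with $\lambda=(A^2C\zeta^2/(1-\gamma)^2)^{1/3}$, the iteration (2) achieves*

$$v_\star-\mathbb E[v_{\theta_T}]\le\frac{(5+\Gamma)(A^2C)^{1/3}}{(1-\gamma)^{5/3}}\,\zeta^{2/3}+\epsilon$$

*with $TBH=\widetilde O\big(A^8C^4W^4(1-\gamma)^{-16}\lambda^{-8}\epsilon^{-3}\big)$ samples.*

The bound has no explicit dependence on the number of states or on any eigenvalue of a Fisher or covariance matrix. We have not optimized the sample complexity. Our concern is the accuracy, which we now show cannot be improved.

## 6 Lower Bounds for All Parameterizations and Regularizers

**Two-action bandits.** An *instance* has finitely many contexts with masses $\rho(s)>0$, actions $a=\pm1$, rewards $a\,r(s)$ with $|r(s)|\le1$, and features $a\,\phi(s)$. It is *$\zeta$-linear* if $\max_s|r(s)-\langle w,\phi(s)\rangle|\le\zeta$ for some $w$. The logits at $s$ are $(x,-x)$ with $x=\langle\theta,\phi(s)\rangle$. A parameterization is then described by the mean action $p(x)$.

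**Definition 6.1.** A *pair* consists of an odd $C^2$ function $p:\mathbb R\to(-1,1)$ with $p'>0$, and an even convex $C^2$ function $\Omega:(-1,1)\to\mathbb R$. The temperature is included in $\Omega$, and $\Omega=0$ is allowed. The *response* of the pair is the odd nondecreasing function $h=\Omega'\circ p$. The pair is *coupled* if $h(x)=\lambda x$ for some $\lambda>0$.

For a generator $f$, put $\Omega_f(p)=\frac12\big(f(1+p)+f(1-p)\big)$. The $f$-softargmax is $p=(\Omega_f')^{-1}$, so with $\Omega=\lambda\Omega_f$ we recover the coupling of Section 3. For a general pair, the objective and the suboptimality are

$$J(\theta)=\sum_s\rho(s)\,\ell_{r(s)}(\langle\theta,\phi(s)\rangle),\qquad \ell_r(x)=r\,p(x)-\Omega(p(x)),$$

$$v_\star-v_\theta=\sum_s\rho(s)\big(|r(s)|-r(s)\,p(\langle\theta,\phi(s)\rangle)\big).$$

**Definition 6.2.** A *trap* is a connected component of a nonempty set $\{J>c\}$. Its *gap* is the infimum of $v_\star-v_\theta$ over it. We let $\mathcal R_\zeta$ be the supremum of the gaps of all traps of all $\zeta$-linear instances.

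A continuous path along which $J$ does not decrease never leaves a trap. This covers gradient flow, natural gradient flow and every other preconditioned gradient flow. Traps are open sets, and they include basins of local maxima at infinity.

**Coupling is necessary.** Our first result needs no misspecification.

**Theorem 6.3.** *Consider a pair with $\sup h>1/2$. Choose $X$ with $h(X)=1/4$, and let $\lambda=1/(4X)$. Then*

$$\sup_{|x|\le X}|h(x)-\lambda x|\le\sqrt{27\,\mathcal R_0}.$$

The condition $\sup h>1/2$ holds whenever $p$ is onto $(-1,1)$ and $\Omega$ is *steep*, meaning that $\Omega'$ is unbounded.

**Corollary 6.4.** *For $\alpha,\alpha'\in[0,1]$, combine the $f_\alpha$-softargmax with the regularizer $\lambda\mathrm D^{f_{\alpha'}}$. Then $\inf_{\lambda>0}\mathcal R_0=0$ if and only if $\alpha=\alpha'$.*

**The two-thirds law.** We can now state our main result.

**Theorem 6.5.** *Let $\zeta\in(0,1]$. Every pair, even one chosen as a function of $\zeta$, satisfies*

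$$\mathcal R_\zeta\ge\min\big(10^{-5},\ \zeta^{2/3}/52\big).$$

*This remains true if instances are restricted to at most four contexts and three features. Conversely, the coupled log-barrier with $\lambda=(2\zeta)^{2/3}$ satisfies $\mathcal R_\zeta\le7\zeta^{2/3}$.*

For comparison, let $\hat r$ be the least-squares fit of $r$ on the same features. Playing the sign of $\hat r$ loses at most $2\,\mathbb E|r-\hat r|\le2\zeta$. The extra factor $\zeta^{-1/3}$ is thus a cost of local ascent on the regularized return.

For coupled pairs, no unlucky initialization is needed.

**Proposition 6.6.** *For every coupled pair and every $\zeta\in(0,1]$, there is a $\zeta$-linear instance on which gradient flow from $\theta_0=0$ satisfies $\liminf_{t\to\infty}(v_\star-v_{\theta_t})\ge\zeta^{2/3}/10$.*

**Specific choices of divergence.** To describe the effect of a projection, define $\mathcal R_\zeta^\Theta$ like $\mathcal R_\zeta$, but with $\|\phi(s)\|\le1$, $\|w\|\le2$, and $J$ restricted to $\Theta=\{\|\theta\|\le2/\lambda\}$.

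**Corollary 6.7.**

*(i) If $\Omega$ is bounded, then $\mathcal R_\zeta\ge1/2$ for every $\zeta>0$.*

*(ii) For the coupled $f_\alpha$ pair with fixed $\alpha\in[0,1)$, $\inf_\lambda\mathcal R^\Theta_\zeta$ is of exact order $\zeta^{2(1-\alpha)/(3-2\alpha)}$ as $\zeta\to0$.*

*(iii) For softmax with entropy, $\inf_\lambda\mathcal R^\Theta_\zeta$ is at least of order $1/\log(1/\zeta)$.*

Labbi et al. (2026) assume a bounded generator, which is the situation of part (i). Their tabular bounds favor an index $\alpha$ that tends to zero with the target accuracy. Part (ii) shows that under misspecification the endpoint $\alpha=0$ is strictly better than every fixed $\alpha>0$. All results of this section are proved in Appendix C.

## 7 Conclusion

With shared parameters, the landscape largely dictates the design. A steep regularizer must be nearly coupled with the parameterization to handle exact features. With inexact features, the best attainable accuracy is $\zeta^{2/3}$, and the coupled log-barrier attains it.

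Our lower bounds concern one linear logit per action and continuous ascent. They do not cover several heads per action, penalties on $\theta$ itself, or escapes caused by large or noisy steps. For uncoupled pairs, we do not show that the traps are reached from $\theta_0=0$. The optimal dependence on $A$, $C$ and $1-\gamma$ also remains open.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NeurIPS*, 1995.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

Z. Chen, D. Šiška, and Ł. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

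S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. Preprint, 2023.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

S. Labbi, D. Tiapkin, P. Mangold, and E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization & coupled regularization. arXiv:2601.12604, 2026.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

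G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

Y. Liu, K. Zhang, T. Başar, and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

M. Reid and R. Williamson. Composite binary losses. *JMLR*, 2010.

V. Roulet, T. Liu, N. Vieillard, M. Sander, and M. Blondel. Loss functions and operators generated by $f$-divergences. *ICML*, 2025.

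D. Russo. Approximation benefits of policy gradient methods with aggregated states. *Management Science*, 2023.

R. Yuan, R. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

# Appendix

## A Gradient Domination

**Proof of Lemma 4.1.** Put $t_a=u_a^{\alpha-1}/(1-\alpha)$. The optimality condition reads $x_a=\mu-t_a$ for some $\mu\in\mathbb R$. Some action has $u_a\ge1$. Comparing every other action with it gives

$$u_a^{\alpha-1}\le1+\mathrm{osc}(x)\quad\text{for all }a.\tag{4}$$

Hence

$$\omega_at_a^2=\frac{u_a^\alpha}{A(1-\alpha)^2}\ge\tau:=\frac1A\big(1+\mathrm{osc}(x)\big)^{-\alpha/(1-\alpha)}.$$

Let $z=q-\lambda x$. If $\|z\|_x^2>\lambda^2\tau$, the last term in the lemma is at least $\mathrm{osc}(q)$ and the claim holds.

Otherwise, let $c$ attain the minimum in the definition of $\|z\|_x^2$. Then $|z_a-c|\le\lambda t_a$ for every $a$, so

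$$c+\lambda\mu-2\lambda t_a\le q_a\le c+\lambda\mu .$$

By Jensen's inequality and $\frac1A\sum_au_a=1$,

$$\max_aq_a-\langle\pi,q\rangle\le2\lambda\sum_a\pi(a)t_a=\frac{2\lambda}{1-\alpha}\cdot\frac1A\sum_au_a^\alpha\le\frac{2\lambda}{1-\alpha}.\qquad\square$$

**Lemma A.1.** *For $f=f_\alpha$ and all $\theta,w$,*

$$\mathbb E_{s\sim d_\theta}\|q_\theta(s,\cdot)-\lambda x_\theta(s,\cdot)\|^2_{x_\theta(s,\cdot)}\le A\,\zeta_\theta(w)^2+2(1-\gamma)\langle\nabla J(\theta),w-\lambda\theta\rangle .$$

*Proof.* At each state let $z=q_\theta-\lambda x_\theta$ and $\delta=q_\theta-\Phi_sw$, so that $\Phi_s(w-\lambda\theta)=z-\delta$. By (1),

$$(1-\gamma)\langle\nabla J(\theta),w-\lambda\theta\rangle=\mathbb E\big[(z-\delta)^\top M_xz\big]\ge\tfrac12\mathbb E\|z\|_x^2-\tfrac12\mathbb E\|\delta\|_x^2 .$$

Finally, $\|\delta\|_x^2\le A\|\delta\|_\infty^2$, because $\sum_a\omega_a=\sum_a\pi(a)u_a^{1-\alpha}\le A$. $\square$

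**Proof of Theorem 4.2.** Here $q_\theta=\mathsf r$ has oscillation at most $2$, and $d_\theta=\rho$. Average Lemma 4.1 with $\alpha=0$ over $\rho$ and apply Lemma A.1. $\square$

**Proof of Theorem 4.4.** For the log-barrier, $D_\theta(s)=-\frac1A\sum_a\log u_a$. By (4) and $\mathrm{osc}(x_\theta(s,\cdot))\le2\|\theta\|$, we have $0\le D_\theta\le\Gamma$. The regularized reward therefore lies in $[-2,1]$. This gives $\|v_\theta^f\|_\infty\le2/(1-\gamma)$ and $\mathrm{osc}(q_\theta(s,\cdot))\le3/(1-\gamma)$.

Telescope $v^f_\theta$ along the trajectories of the optimal policy, and use $v^f_\theta(s)=\langle\pi_\theta(\cdot|s),q_\theta(s,\cdot)\rangle-\lambda D_\theta(s)$. This yields

$$v_\star-J(\theta)\le\frac1{1-\gamma}\,\mathbb E_{s\sim d_\star}\Big[\max_aq_\theta(s,a)-\langle\pi_\theta(\cdot|s),q_\theta(s,\cdot)\rangle+\lambda\Gamma\Big].$$

Now apply Lemma 4.1. Since $d_\theta\ge(1-\gamma)\rho$, we have $d_\star\le Cd_\theta/(1-\gamma)$, and so

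$$v_\star-J(\theta)\le\frac{\lambda(2+\Gamma)}{1-\gamma}+\frac{3AC}{(1-\gamma)^3\lambda^2}\,\mathbb E_{d_\theta}\|q_\theta-\lambda x_\theta\|_{x_\theta}^2 .$$

Lemma A.1 concludes the proof. $\square$

## B Convergence Analysis of Stochastic Policy Gradient

**Lemma B.1.** *Under the assumptions of Theorem 5.1, $\|\nabla^2J\|\le L:=80A^2/(1-\gamma)^3$ on $\Theta$, and*

$$\mathbb E\|\mathrm g_t-\nabla J(\theta_t)\|^2\le\varsigma^2:=\frac{36A^2}{(1-\gamma)^4}\Big(\frac1B+(H+1)^2\gamma^{2H}\Big).$$

*Proof.* Let primes denote derivatives along a fixed unit vector of $\mathbb R^d$. At a given state, $z=x_\theta'$ satisfies $\|z\|_\infty\le1$. Let $\bar\omega=\omega/\sum_a\omega_a$ and $\tilde z_a=z_a-\langle\bar\omega,z\rangle$, so that $|\tilde z_a|\le2$.

The Jacobian formula gives $u_a'=u_a^2\tilde z_a$. Since $\bar\omega_a\propto u_a^2$, it follows that $\langle\bar\omega,z\rangle'=2\sum_b\bar\omega_bu_b\tilde z_b^2$. Thus

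$$(\log\pi(a))'=u_a\tilde z_a,\qquad(\log\pi(a))''=u_a^2\tilde z_a^2-2u_a\sum_b\bar\omega_bu_b\tilde z_b^2 .$$

As $u_a\le A$, these are bounded in absolute value by $2A$ and $8A^2$. The same bounds hold for $D_\theta'$ and $D_\theta''$.

Let $c_h=\mathsf r(S_h,A_h)-\lambda D_\theta(S_h)$, so that $|c_h|\le2$. Let $Z_h=\sum_{k\le h}(\log\pi_\theta(A_k|S_k))'$. Then

$$|(\mathbb Ec_h)''|=\big|\mathbb E[(Z_h^2+Z_h')c_h+2Z_hc_h'+c_h'']\big|\le40A^2(h+1)^2 .$$

Since $\sum_h\gamma^h(h+1)^2\le2/(1-\gamma)^3$, the Hessian bound follows.

The $h$-th bracket in (3) has mean $\nabla\mathbb Ec_h$ and norm at most $6A(h+1)$. So (3) has norm at most $6A/(1-\gamma)^2$, and its bias is at most $6A(H+1)\gamma^H/(1-\gamma)^2$. Adding the variance of the batch average to the squared bias gives the second claim. $\square$

**Proof of Theorem 5.1.** We compare the projected step with a short step toward a target point. This is a standard device; see, for example, Fatkhullin et al. (2023).

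Let $e=\mathrm g_t-\nabla J(\theta_t)$ and $\Delta=\theta_{t+1}-\theta_t$. Since $\eta=1/(2L)$, smoothness and Young's inequality give

$$J(\theta_{t+1})\ge J(\theta_t)+\langle\mathrm g_t,\Delta\rangle-\frac{\|\Delta\|^2}{2\eta}-\eta\|e\|^2 .$$

By the definition of the projection, $\Delta$ maximizes $\langle\mathrm g_t,\Delta\rangle-\|\Delta\|^2/(2\eta)$ among all steps that stay in $\Theta$.

Let $w$ be given by Assumption L$(\zeta,W)$ for $v=v^f_{\theta_t}$. Set

$$\nu=\frac{\epsilon\eta\lambda^2}{12KW^2}\le1,\qquad\bar\Delta=\nu\Big(\frac w\lambda-\theta_t\Big).$$

The step $\bar\Delta$ stays in $\Theta$, and $\|\bar\Delta\|\le2\nu W/\lambda$. Substituting it and using Young's inequality again,

$$J(\theta_{t+1})\ge J(\theta_t)+\langle\nabla J(\theta_t),\bar\Delta\rangle-\frac{\|\bar\Delta\|^2}\eta-\frac32\eta\|e\|^2 .$$

Let $G_t=v_\star-\mathbb EJ(\theta_t)-\mathcal E$. Theorem 4.4 and Lemma B.1 give

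$$G_{t+1}\le\Big(1-\frac\nu K\Big)G_t+\frac{4\nu^2W^2}{\eta\lambda^2}+\frac32\eta\varsigma^2 .$$

Since $K\ge1$ and $G_0\le2/(1-\gamma)$, unrolling yields

$$G_T\le\frac{2e^{-\nu T/K}}{1-\gamma}+\frac{4\nu KW^2}{\eta\lambda^2}+\frac{3K\eta\varsigma^2}{2\nu}.$$

Each of the three terms is at most $\epsilon/3$. We conclude with $v_\theta\ge J(\theta)$. $\square$

## C Lower Bounds

Throughout we use $\ell_r'(x)=p'(x)\,(r-h(x))$. In particular, $x$ is a global maximizer of $\ell_{h(x)}$. Every instance built below has at most four contexts and three features, so the lower bounds also hold for the restricted supremum.

### C.1 Construction of traps

**Lemma C.1.** *For all $x\ge0$, $\ \min(h(x),1)\,(1-p(x))\le\mathcal R_0$.*

*Proof.* We may assume $h(x)>0$. Take one context with $\phi=1$ and $0<r<\min(h(x),1)$. Then $\ell_r$ is strictly decreasing on $[x',\infty)$ for some $x'<x$. So $\{\ell_r>\ell_r(x)\}$ is a nonempty subset of $(-\infty,x)$, and its components have gap at least $r(1-p(x))$. Let $r$ increase to $\min(h(x),1)$. $\square$

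The next lemma is the main tool. It turns the sign of one partial derivative into a global barrier, with no curvature estimate.

**Lemma C.2 (Splitting).** *Consider an instance with features $\phi(s)=(\psi(s),y(s))$, where $y$ is scalar and $|r-y|\le\zeta$. Write $\theta=(\xi,\sigma)$ accordingly. Let $\xi_\star$ be a global maximizer of $J(\cdot,0)$, and let $N=-\partial_\sigma J(\xi_\star,0)$. Let $s_0$ be a context with $y(s_0)=r(s_0)\in[0,\frac12]$, and let $x_0=\langle\xi_\star,\psi(s_0)\rangle$. Then*

$$\mathcal R_\zeta\ge\min\Big(\frac{2N}{3p'(x_0)},\ \frac{\rho(s_0)}2\Big).$$

*Proof.* We may assume $N>0$. Write $m=\rho(s_0)$ and $r=r(s_0)$. Fix $\beta\in(0,\frac14]$ with $3\beta m\,p'(x_0)<N$. Replace $s_0$ by two contexts:

- $s_+$, with mass $(1-\beta)m$ and reward $r_+=(r+\beta)/(1-\beta)\le1$;
- $s_-$, with mass $\beta m$ and reward $-1$.

Both keep the feature $\psi(s_0)$, and each has $y$ equal to its reward. The new instance is $\zeta$-linear, with $w=(0,1)$.

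The two rewards have weighted mean $r$ and variance $\beta(1+r)^2/(1-\beta)\le3\beta$. Since $\ell_r$ is affine in $r$, the function $J(\cdot,0)$ is unchanged. With $x_s=\langle\xi_\star,\psi(s)\rangle$, we have

$$\partial_\sigma J(\xi_\star,0)=\sum_s\rho(s)\,p'(x_s)\,\big(r(s)-h(x_s)\big)\,y(s).$$

The splitting raises this sum by $m\,p'(x_0)$ times the variance, so it remains negative.

The set $\{J>J(\xi_\star,0)\}$ therefore contains $(\xi_\star,\sigma)$ for small $\sigma<0$. It does not meet the hyperplane $\{\sigma=0\}$. Hence one of its components lies in $\{\sigma<0\}$.

On that half-space, the logits of $s_\pm$ satisfy $x_+<x_-$. Since $(1-\beta)r_+\ge\beta$,

$$v_\star-v_\theta\ge\beta m\,(1-p(x_+))+\beta m\,(1+p(x_-))\ge2\beta m .$$

Take the supremum over admissible $\beta$. $\square$

We apply Lemma C.2 to two families of instances.

**Lemma C.3.** *Let $\zeta\in(0,1]$, and let $x_0,x_1\ge0$ satisfy $h(x_0),h(x_1)\le\frac12$. Then*

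$$\mathcal R_\zeta\ge\min\Big(\frac{\zeta^2}{12}\cdot\frac{p'(x_1)}{p'(x_0)},\ \frac14\Big).$$

*Proof.* Take the following three contexts, the first of which is $s_0$.

| mass | $\psi$ | $r$ | $y$ |
|---|---|---|---|
| $1/2$ | $(1,0)$ | $h(x_0)$ | $h(x_0)$ |
| $1/4$ | $(0,1)$ | $h(x_1)+\zeta/2$ | $h(x_1)-\zeta/2$ |
| $1/4$ | $(0,1)$ | $h(x_1)-\zeta/2$ | $h(x_1)+\zeta/2$ |

For $\xi=(\xi_0,\xi_1)$ we have $J(\xi,0)=\frac12\ell_{h(x_0)}(\xi_0)+\frac12\ell_{h(x_1)}(\xi_1)$. This is maximized at $\xi_\star=(x_0,x_1)$, where $N=\zeta^2p'(x_1)/8$. Apply Lemma C.2. $\square$

**Lemma C.4.** *Suppose that $\sup h>\frac12$. Let $\kappa\in(0,1]$ and $r_0,r_1\in[0,\frac12]$, and let $2\mathcal R_0<m\le\frac12$. Put $e=\kappa r_0-r_1$. Then*

$$F(x)=m\,\ell_{r_0}(x)+(1-m)\,\ell_{r_1}(\kappa x)$$

*has a global maximizer $x\ge0$, and this maximizer satisfies*

$$m\,\big(h(x)-r_0\big)\frac e\kappa\le\frac32\mathcal R_0,\qquad(1-m)\,\big(r_1-h(\kappa x)\big)\,e\le\frac32\mathcal R_0 .\tag{5}$$

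*Proof.* We have $F'\ge0$ on $(-\infty,0]$ and $F'<0$ for large arguments, so a global maximizer $x\ge0$ exists.

Take two contexts with masses $m$ and $1-m$, rewards $r_0$ and $r_1$, and features $(1,r_0)$ and $(\kappa,r_1)$. This instance is $0$-linear, and $J(\cdot,0)=F$. Put

$$F_0=m\,p'(x)\big(r_0-h(x)\big),\qquad F_1=(1-m)\,p'(\kappa x)\big(r_1-h(\kappa x)\big).$$

Stationarity gives $F_0+\kappa F_1=0$. Hence

$$N=-(F_0r_0+F_1r_1)=-F_0\,e/\kappa=F_1\,e.$$

Apply Lemma C.2 once to each context. Both masses exceed $2\mathcal R_0$, so in each case the first term of the minimum is at most $\mathcal R_0$. This is (5). $\square$

### C.2 Necessity of coupling

**Proof of Theorem 6.3.** Fix $\kappa\in(0,1]$, and let $\delta=\frac13\big(\frac\kappa4-h(\kappa X)\big)$. Then $|\delta|\le\frac1{12}$. Since $h$ is odd, it suffices to prove $\delta^2\le3\mathcal R_0$. We may assume $\mathcal R_0<\frac14$ and $\delta\ne0$.

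Apply Lemma C.4 with

$$m=\tfrac12,\qquad r_0=h(X)-\delta,\qquad r_1=h(\kappa X)+\delta .$$

Here $r_0\in[\frac16,\frac13]$, and $r_1$ lies between $h(\kappa X)$ and $\kappa/4$, so both are admissible. Moreover $e=(2-\kappa)\delta$, which has the sign of $\delta$ and satisfies $|e|\ge|\delta|$. By (5),

$$(h(x)-r_0)\,e\le3\mathcal R_0\qquad\text{and}\qquad(r_1-h(\kappa x))\,e\le3\mathcal R_0 .$$

We now use the monotonicity of $h$.

- Let $\delta>0$. If $x\ge X$, then $h(x)-r_0\ge\delta$. If $x\le X$, then $r_1-h(\kappa x)\ge\delta$.
- Let $\delta<0$. If $x\le X$, then $h(x)-r_0\le\delta$. If $x\ge X$, then $r_1-h(\kappa x)\le\delta$.

In every case, one of the two products is at least $\delta^2$. $\square$

**Proof of Corollary 6.4.** Let $\alpha=\alpha'$ and $r=\langle w,\phi\rangle$. Along the segment from any $\theta$ to $w/\lambda$, each logit moves monotonically to $r(s)/\lambda$, so $J$ does not decrease. Every trap thus contains $w/\lambda$. This gives $\mathcal R_0\le\max_{r\in[0,1]}r(1-p(r/\lambda))$, which tends to $0$ with $\lambda$.

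Let $\alpha\ne\alpha'$. Then $h=\lambda G$, where $G=\Omega_{f_{\alpha'}}'\circ(\Omega_{f_\alpha}')^{-1}$ is unbounded. We have $\Omega_{f_1}'=\mathrm{artanh}$ and, for $\alpha<1$,

$$\Omega_{f_\alpha}'(p)=\frac{(1-p)^{\alpha-1}-(1+p)^{\alpha-1}}{2(1-\alpha)}.\tag{6}$$

As $\lambda\to0$, we have $X\to\infty$. The ratio $4h(X/2)=G(X/2)/G(X)$ then tends to $2^{-(1-\alpha')/(1-\alpha)}$ if $\alpha<1$, and to $0$ if $\alpha=1$. This limit differs from $\frac12$.

By Theorem 6.3, $\mathcal R_0$ is therefore bounded away from zero for $\lambda$ below some $\lambda_0>0$. For $\lambda\ge\lambda_0$, Lemma C.1 at $x=1$ gives a uniform positive lower bound. $\square$

### C.3 The two-thirds law

**Lemma C.5.** *Suppose that $\sup h>\frac12$ and $\epsilon:=\mathcal R_0\le10^{-5}$. Choose $X$ with $h(X)=\frac14$. Then there are $x_0,x_1\in[0,X]$ such that*

$$p'(x_0)\le\frac{22\epsilon}X\qquad\text{and}\qquad p'(x_1)\ge\frac1{512\,\epsilon X}.$$

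*Proof.* Lemma C.1 shows that $\epsilon>0$. Theorem 6.3 gives $h(X/2)\ge\frac18-\frac1{32}=\frac3{32}$.

**A flat point.** By Lemma C.1, $p(X)-p(X/2)\le1-p(X/2)\le11\epsilon$. The mean value theorem gives $x_0$.

**Dyadic increments.** We claim that for $\kappa\in(0,1]$,

$$h(\kappa X)\le\frac\kappa{64}\quad\Longrightarrow\quad p(\kappa X)-p(\kappa X/2)\le\frac{768000\,\epsilon^2}\kappa.\tag{7}$$

Apply Lemma C.4 with $m=2000\epsilon$, $r_0=\frac1{16}$ and $r_1=\frac\kappa{32}$, so that $e/\kappa=\frac1{32}$. If the maximizer satisfied $x\ge X/2$, we would have $h(x)-r_0\ge\frac1{32}$. The first inequality of (5) would then give $m\le1536\epsilon$, which is false. Hence $0\le x<X/2$.

We compare $F(x)$ with $F(X)$. On $[\kappa x,\kappa X]$ we have $r_1-h\ge\kappa/64$, so

$$\ell_{r_1}(\kappa X)-\ell_{r_1}(\kappa x)\ge\frac\kappa{64}\big(p(\kappa X)-p(\kappa X/2)\big).$$

Choose $x'\in(0,X)$ with $h(x')=\frac1{16}$. This point maximizes $\ell_{r_0}$, so by Lemma C.1,

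$$\ell_{r_0}(x)-\ell_{r_0}(X)\le\int_{x'}^X(h-r_0)\,p'\le\frac3{16}\big(1-p(x')\big)\le3\epsilon .$$

Since $F(X)\le F(x)$ and $1-m\ge\frac12$, we get $\frac\kappa{128}\big(p(\kappa X)-p(\kappa X/2)\big)\le3m\epsilon$. This is (7).

**A steep point.** By Lemma C.1, $p(X)\ge1-4\epsilon$. So there is $\kappa_0\in(0,1)$ with $p(\kappa_0X)=\frac12$. The same lemma gives $h(\kappa_0X)\le2\epsilon$. Thus the hypothesis of (7) holds for all $\kappa\in[128\epsilon,\kappa_0]$.

Sum (7) over those $\kappa=\kappa_02^{-j}$, $j\ge0$, that are at least $128\epsilon$; there may be none. Their reciprocals sum to at most $1/(64\epsilon)$. By telescoping and the monotonicity of $p$,

$$p(128\epsilon X)\ge\tfrac12-12000\,\epsilon\ge\tfrac14 .$$

Since $p(0)=0$, the mean value theorem gives $x_1$. $\square$

**Proof of Theorem 6.5.** *Lower bound.* Suppose first that $\sup h\le\frac12$. Then all $x_0,x_1\ge0$ are admissible in Lemma C.3. Since $p$ is bounded, $\inf_{x\ge0}p'(x)=0$, and so $\mathcal R_\zeta\ge\frac14$.

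Now suppose that $\sup h>\frac12$ and $\mathcal R_\zeta\le10^{-5}$. Since $\mathcal R_0\le\mathcal R_\zeta$, Lemmas C.3 and C.5 give

$$\mathcal R_\zeta\ge\frac{\zeta^2}{12\cdot22\cdot512\,\mathcal R_0^2}\ge\frac{\zeta^2}{135168\,\mathcal R_\zeta^2}.$$

As $52^3>135168$, we conclude that $\mathcal R_\zeta\ge\zeta^{2/3}/52$.

*Upper bound.* For the log-barrier, each $\ell_r$ is bounded above and tends to $-\infty$ as $|x|\to\infty$. Superlevel sets of $J$ are therefore bounded, modulo the directions that change no logit. Hence every trap contains a local maximizer of $J$. By Theorem 4.2 with $A=2$, its suboptimality is at most $4(2\zeta)^{2/3}\le7\zeta^{2/3}$. $\square$

### C.4 Gradient flow from the uniform policy

**Proof of Proposition 6.6.** Let $b=\max_{r\in[0,1]}r(1-p(r/\lambda))>0$. On one context with $\phi=1$ and the maximizing $r$, the flow converges to $r/\lambda$, whose suboptimality is $b$. We may therefore assume $b<\zeta^{2/3}/10$.

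**The instance.** Taking $r=2b$ and $r=\frac14$ in the definition of $b$ gives $p(2b/\lambda)\ge\frac12$ and $1-p(1/(4\lambda))\le4b$. So there are $x_0,x_1\in[0,1/(2\lambda)]$ with $p'(x_1)\ge\lambda/(4b)$ and $p'(x_0)\le16b\lambda$.

The bound in Lemma C.3 is then at least $\min(\zeta^2/(768b^2),\frac14)$, which exceeds $\zeta^{2/3}/10$. Consider the split instance behind that lemma, with $2\beta m=\zeta^{2/3}/10$. On it, $\partial_\sigma J(\xi_\star,0)<0$, and the suboptimality is at least $\zeta^{2/3}/10$ on $\{\sigma<0\}$.

Multiply the last feature by $\nu>0$. The instance remains $\zeta$-linear, now with $\|w\|=1/\nu$. In the coordinates $(\xi,\sigma)$, where $\sigma$ is $\nu$ times the last parameter, gradient flow reads

$$\dot\xi=\nabla_\xi J,\qquad\dot\sigma=\nu^2\,\partial_\sigma J .$$

It exists for all time because $J$ is bounded above.

**Entering the trap.** Let $J_\star=J(\xi_\star,0)$. At $\sigma=0$ we have $\partial_{\xi_i}J=\frac\lambda2p'(\xi_i)(x_i-\xi_i)$. By continuity, we can choose a closed box $U$ centered at $\xi_\star$ and constants $c,\sigma_0>0$ such that, for $|\sigma|\le\sigma_0$:

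- $\partial_\sigma J\le-c$ on $U$;
- $\nabla_\xi J$ points strictly into $U$ on its boundary.

For $\nu=0$, the flow from the origin converges to $(\xi_\star,0)$. By continuous dependence on $\nu$, there are $\nu>0$ and a time at which

$$\xi\in U,\qquad|\sigma|\le\sigma_0/2,\qquad J\ge J_\star-c\sigma_0/4.$$

From then on, $\xi$ stays in $U$ and $\sigma$ decreases until it reaches $-\sigma_0$. During this phase $\dot J\ge\nu^2(\partial_\sigma J)^2\ge c|\dot\sigma|$, so $J$ gains at least $c\sigma_0/2$. At its end, $J>J_\star$ and $\sigma<0$. Since $J\le J_\star$ on $\{\sigma=0\}$, the flow stays in $\{\sigma<0\}$ forever. $\square$

### C.5 Application to common divergences

**Proof of Corollary 6.7.** (i) We may assume $\zeta\le1$. Take two contexts of mass $\frac12$, with $(\phi,r)=(1,-1)$ and $(\kappa,\zeta/2)$, where $0<\kappa\le\zeta/2$. This instance is $\zeta$-linear with $w=-1$.

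Since $\ell_{\zeta/2}'(0)>0$, there is $\bar x>0$ with $\ell_{\zeta/2}(\bar x)>\ell_{\zeta/2}(0)$. Since $\Omega$ is bounded, $\ell_{-1}$ has a finite limit at $+\infty$. Hence, as $\kappa\to0$,

$$J(\bar x/\kappa)-J(\kappa^{-1/2})\to\tfrac12\big(\ell_{\zeta/2}(\bar x)-\ell_{\zeta/2}(0)\big)>0.$$

For small $\kappa$ there is thus a trap inside $(\kappa^{-1/2},\infty)$. On it, the first context contributes at least $\frac12$ to the suboptimality.

(ii) Let $k=(2-\alpha)/(1-\alpha)$, so that $2/(k+1)=2(1-\alpha)/(3-2\alpha)$.

*Upper bound.* By compactness, every trap in $\Theta$ contains a local maximizer of $J$ on $\Theta$. At this point $\langle\nabla J,w-\lambda\theta\rangle\le0$, because $w/\lambda\in\Theta$. Lemmas 4.1 and A.1 give

$$\mathcal R^\Theta_\zeta\le\frac{2\lambda}{1-\alpha}+\frac{8\zeta^2}{\lambda^2}\Big(1+\frac4\lambda\Big)^{\alpha/(1-\alpha)}.$$

Take $\lambda=\zeta^{2/(k+1)}$.

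*Lower bound.* Take one context with $\phi=1$ and $r=\min(\lambda,1)$. Traps shrinking to the unique maximizer $r/\lambda\le1$ show that

$$\mathcal R^\Theta_\zeta\ge\min(\lambda,1)\,(1-p(1)).\tag{8}$$

Next, take the split instance of Lemma C.3 with $x_1=0$ and $x_0=1/(2\lambda)$, and halve its features. Then $\|\phi\|\le1$ and $\|w\|=2$. The maximizer on $\{\sigma=0\}$ has norm $1/\lambda$, so it lies in the interior of $\Theta$ and the proof of Lemma C.2 applies unchanged. Since $p'(0)=1$,

$$\mathcal R^\Theta_\zeta\ge\min\Big(\frac{\zeta^2}{12\,p'(1/(2\lambda))},\ \frac14\Big).\tag{9}$$

By (6), for $x\ge0$,

$$\frac1{p'(x)}=\Omega_{f_\alpha}''(p(x))\ge\tfrac12(1-p(x))^{\alpha-2}\ge\tfrac12\big(2(1-\alpha)x\big)^k.$$

Use (8) if $\lambda\ge\zeta^{2/(k+1)}$, and (9) otherwise.

(iii) The bounds (8) and (9) also hold for $p=\tanh$, and in this case $1/p'(1/(2\lambda))\ge e^{1/\lambda}/4$. Use (8) if $\lambda\ge1/(2\log(1/\zeta))$, and (9) otherwise. $\square$
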